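# Learning several polynomial features in polynomial time: global suboptimality for the Poincaré loss

Claude

*Autonomous unpublished manuscript*

## Abstract

A function $u$ of $d$ variables is to be approximated by a composition $f\circ g$, where $g$ consists of $m$ polynomial features of degree at most $\ell+1$. Gradient-based methods select $g$ by minimizing a non-convex loss $\mathcal J$ that comes from Poincaré inequalities. For $m=1$ a quadratic surrogate gives a global guarantee, whereas for $m>1$ the known guarantee concerns one feature with the others frozen. We prove a global guarantee for every $m$. For fixed $m,\ell$ and isotropic log-concave inputs, an algorithm that is polynomial in $d$ and $1/\varepsilon$ returns exactly $m$ features with $\mathcal J(\hat g)\le\gamma(\inf\mathcal J^{\beta}+\varepsilon)$, where $1/\beta=1+2\ell(m+1)^2$. No genericity or conditioning is assumed, and $\gamma$ is independent of $d$ for product measures. The proof combines a convex surrogate with a reduction to a feature space whose dimension is bounded independently of $d$. The same reduction gives quasi-best $L^2$ approximations $f\circ g$ in polynomial time when $f$ is a polynomial of fixed degree. If the features must belong to an arbitrary dictionary, the problem is NP-hard already for two quadratic features.

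## 1. Introduction

Let $X$ be a random vector in $\mathbb R^d$ with law $\mu$. Dimension reduction seeks an approximation of $u\in L^2(\mu)$ of the form $f\circ g$, with a feature map $g:\mathbb R^d\to\mathbb R^m$, $m\le d$. If $u=f\circ g$, then $\nabla u(x)$ lies in the column span of $\nabla g(x)\in\mathbb R^{d\times m}$. This leads to the loss

$$\mathcal J(g):=\mathbb E\,\big|\Pi^\perp_{\nabla g(X)}\nabla u(X)\big|^2,\tag{1.1}$$

where $\Pi_G$ is the orthogonal projector onto the column span of $G$ and $\Pi_G^\perp=I-\Pi_G$.

For linear features, minimizing $\mathcal J$ is the active subspace method [10, 23]. One eigenvalue problem gives a global minimizer for every $m$, and a Poincaré inequality bounds the approximation error by a multiple of $\mathcal J$. Bigoni, Marzouk, Prieur and Zahm [5] extended this bound to nonlinear features whose level sets satisfy Poincaré inequalities. They minimized $\mathcal J$ over polynomials by a local method.

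Nouy and Pasco [18] looked for guarantees on this minimization. For $m=1$ they multiply the integrand of (1.1) by $|\nabla g|^2$, which produces a quadratic form in $g$. For a uniform measure on a convex body and features of degree $\ell+1$, deviation inequalities show that its minimizer satisfies $\mathcal J(g^*)\lesssim\inf\mathcal J^{1/(1+2\ell)}$. For $m>1$ they learn the features greedily, and their bound has two limitations. It compares $g^*$ only with maps that share $m-1$ of its components. It also requires a lower bound on $\mathbb E\det(\nabla g^T\nabla g)$, or on a higher moment, over the whole class, and they leave this quantity uncontrolled. Their later work [19] treats $m$ features at once, but its recovery property requires a family of functions whose gradients already span $m$ dimensions at each point.

Related recovery problems have been studied under non-degeneracy assumptions, for hierarchical targets with Gaussian or spherical inputs [11, 22] and for sums of powers of polynomials [2, 12]. Exact decompositions of a fixed format can be found over finite fields [4]. To our knowledge, no polynomial-time method with a worst-case global guarantee for $\mathcal J$ was known for $m\ge2$, even when $\inf\mathcal J=0$.

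**Contributions.** Let $\mathcal P_j$ be the space of polynomials of total degree at most $j$. For $\ell\ge1$, let

$$\mathcal G_m:=\{g\in\mathcal P_{\ell+1}^m:\ \operatorname{rank}\nabla g(X)=m\text{ almost surely}\}.$$

We assume throughout that $X$ is log-concave and isotropic, meaning centered with identity covariance. In the next two statements $c$ is an absolute constant and $C$ depends only on $m,\ell$ and, in Theorem 1.2, on $k$. The factor $\gamma$ satisfies $\gamma\le C$ if the coordinates of $X$ are independent, as for the Gaussian measure or the cube, and $\gamma\le Cd^{C}$ in general. The model of computation is described in Section 2.

**Theorem 1.1.** *Let $\beta:=1/(1+2\ell(m+1)^2)$ and $\varepsilon\in(0,1/2]$, and assume $|\nabla u(X)|\le1$ almost surely. Algorithm 2 uses at most $C(d/\varepsilon)^{cm^2\ell}$ independent samples of $(X,\nabla u(X))$ and as many operations. With probability at least $0.9$ it returns $\hat g\in\mathcal G_m$ such that*

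$$\mathcal J(\hat g)\le\gamma\Big(\inf_{g\in\mathcal G_m}\mathcal J(g)^{\beta}+\varepsilon\Big).$$

The infimum is over all $m$ features jointly, including maps with arbitrarily ill-conditioned Jacobians. The output has the prescribed number of features and the prescribed degree.

When the profile $f$ is a polynomial, we can control the approximation error itself, with no loss in the exponent and without gradients.

**Theorem 1.2.** *Let $k\ge1$ and $\varepsilon\in(0,1/2]$, and assume $\mathbb E\,u(X)^4\le1$. With at most $C(d/\varepsilon)^{ck\ell}$ independent samples of $(X,u(X))$ and as many operations, one can compute $\hat f\in\mathcal P_k(\mathbb R^m)$ and $\hat g\in\mathcal P_{\ell+1}^m$ such that, with probability at least $0.9$,*

$$\|u-\hat f\circ\hat g\|_{L^2(\mu)}\le\gamma\Big(\inf_{f\in\mathcal P_k(\mathbb R^m),\ g\in\mathcal P_{\ell+1}^m}\|u-f\circ g\|_{L^2(\mu)}+\varepsilon\Big).$$

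There are two ingredients. The first is a convex surrogate, whose minimization replaces the arbitrary field $\nabla u$ by $m+2$ polynomial vector fields. The second, Theorem 4.1, builds from these fields a space $W\subset\mathcal P_{\ell+1}$ of bounded dimension that contains nearly optimal features. The remaining non-convex problem has a bounded number of variables.

Several ideas come from earlier work. The comparison of a loss with a polynomially weighted version through deviation inequalities is taken from [18]. Matrix inverses serve as convex substitutes for subspaces in [1]. For matrices and tensors, reduction to a small random subspace is the principle of [15, 21], and our Gaussian rounding is analyzed as in [15]. Solving a shifted polynomial equation for its unknown of highest degree is the method of [6, 7]. In particular, [7] shows that a form of bounded border strength lies in an algebra generated by boundedly many of its derivatives. See also [16] for regular decompositions of Gaussian polynomials. These decompositions increase the number of polynomials. What we add is a stable reduction that keeps the number of features fixed, applies to differential conditions, and preserves the size of the Jacobian.

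Section 2 collects inequalities for polynomials. Section 3 introduces the surrogate and Section 4 the small feature space. Section 5 proves Theorems 1.1 and 1.2. Section 6 shows that the full polynomial space cannot be replaced by an arbitrary dictionary. The longer proofs are in the appendices.

## 2. Polynomials under log-concave measures

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|$ for the corresponding $L^2(\mu)$ norm. The argument $X$ is omitted inside expectations. The following inequalities are due to Carbery and Wright [9].

**Proposition 2.1.** *Let $Y$ be a log-concave random vector of any dimension, and let $p\ge0$ be a polynomial of degree at most $j$ with $\mathbb Ep(Y)=1$. Then for $t>0$ and $r\ge1$,*

$$\mathbb P(p(Y)\le t)\le cj\,t^{1/j},\qquad(\mathbb Ep(Y)^r)^{1/r}\le(crj)^j.$$

We also need to compare a polynomial with its gradient. Let $\Lambda_T$ be the smallest number $\Lambda\geq 1$ such that

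$$\|p-\mathbb Ep\|\le\Lambda\|\nabla p\|\quad\text{and}\quad\|\nabla p\|\le\Lambda\|p\|\qquad\text{for all }p\in\mathcal P_T.\tag{2.1}$$

**Proposition 2.2.** *It holds $\Lambda_T\le C(T)d^{2T}$. If the coordinates of $X$ are independent, then $\Lambda_T\le C(T)$.*

*Proof.* See Appendix A. ∎

From now on, $C$ denotes constants that depend only on the degrees and on the numbers of polynomials involved, never on $d$. The letter $\gamma$ denotes quantities of the form $C\Lambda_T^C$. Both may change from line to line.

We identify vector fields with $1$-forms, write $\mathrm d$ for the exterior derivative, and take the usual basis of $q$-forms to be orthonormal. For a feature map $g$, set $\omega_g:=\mathrm dg_1\wedge\dots\wedge\mathrm dg_m$. Then $|\omega_g|^2=\det(\nabla g^T\nabla g)$, and for every vector $v$,

$$|v\wedge\omega_g|=|\omega_g|\,|\Pi^\perp_{\nabla g}v|,\qquad|\omega_g[v,\cdot\,]|=|\omega_g|\,|\Pi_{\nabla g}v|.\tag{2.2}$$

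For forms of bounded degree, $|\theta\wedge\theta'|\le C|\theta||\theta'|$ and $|\mathrm d\theta|\le C|\nabla\theta|$ pointwise. If their coefficients are in $\mathcal P_T$, Proposition 2.1 and (2.1) therefore give

$$\|\theta\wedge\theta'\|\le C\|\theta\|\,\|\theta'\|,\qquad\|\mathrm d\theta\|\le\gamma\|\theta\|.\tag{2.3}$$

For a constant $q$-form $\theta$ and independent standard Gaussian vectors $e_i$,

$$\mathbb E\,\theta[e_1,\dots,e_q]^2=q!\,|\theta|^2,\qquad\mathbb E|e_1\wedge\theta|^2=(d-q)|\theta|^2.\tag{2.4}$$

As in [5, 18], the input law is known: we can sample from it and we have its moments of bounded order. An operation is an arithmetic operation or comparison on real numbers, a Gaussian draw, or the extraction of a real root of a univariate polynomial of bounded degree. A rational function of bounded degree in a bounded number of variables, if bounded below, can then be minimized to any given positive accuracy in a bounded number of operations [3].

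## 3. A convex surrogate for multiple features

In this section $v:=\nabla u$ and $|v|\le1$. We replace the subspace spanned by $\nabla g(x)$ with a positive semi-definite matrix $A(x)$, whose large eigenvalues should capture $v(x)$. The fit is measured by

$$\mathcal K(A):=\mathbb E\big[v^T(I+A)^{-1}v\big],$$

which is convex in $A$. We will use the identity

$$v^T(I+BB^T)^{-1}v=\min_z\big(|z|^2+|v-Bz|^2\big).\tag{3.1}$$

Let $\Sigma_D$ be the cone of matrix fields $\sum_i\xi_i\xi_i^T$ with $\xi_i\in\mathcal P_D^d$. If the columns of $\Psi$ form an orthonormal basis of $\mathcal P_D^d$, then $\Sigma_D=\{\Psi Q\Psi^T:Q\succeq0\}$ and $\mathbb E\operatorname{tr}(\Psi Q\Psi^T)=\operatorname{tr}Q$. We test $A$ against the set

$$\mathcal M:=\{M\in\Sigma_{m\ell}:\ pI-M\in\Sigma_{m\ell}\text{ for some }p\in\mathcal P_{2m\ell}\text{ with }\mathbb Ep=1\}.$$

This set is convex and contains $0$ and $I$. It is compact, because the Gram matrices $Q,Q'$ of $M$ and $pI-M$ satisfy $\operatorname{tr}(Q+Q')=d$. For $g\in\mathcal G_m$, put

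$$p_g:=|\omega_g|^2/\|\omega_g\|^2,\qquad M_g:=p_g\,\Pi^\perp_{\nabla g}.$$

The coefficients of $\omega_g$ have degree at most $m\ell$, so the two identities (2.2) show that $M_g\in\mathcal M$.

For $\delta\in(0,1]$, set $a:=\delta^{-2m\ell}$ and $b:=2\delta^{-1-2m(m+2)\ell}$. Our surrogate is the convex function

$$\mathcal S_\delta(A):=\mathcal K(A)+\max_{M\in\mathcal M}\big\{a\,\mathbb E\operatorname{tr}(AM)-b\,\mathbb E[v^TMv]\big\},\qquad A\in\Sigma_{m^2\ell}.\tag{3.2}$$

The second term forces every test field that nearly annihilates $v$ to nearly annihilate $A$. This applies to $M_g$ for every good feature map $g$, although no such map is known.

### 3.1 Suboptimality

**Proposition 3.1.** *Let $g\in\mathcal G_m$ satisfy $\mathcal J(g)\le\delta^{1/\beta}$. Then $\inf\mathcal S_\delta\le C\delta$, and every $A\in\Sigma_{m^2\ell}$ satisfies*

$$\mathcal K(A)+a\,\mathbb E\operatorname{tr}(AM_g)\le\mathcal S_\delta(A)+C\delta.$$

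*Proof.* See Appendix B.1. ∎

A minimizer $A$ may be a sum of many squares, and we now reduce their number. Write $A=\Psi BB^T\Psi^T$ and define

$$\alpha_i:=\Psi B\zeta_i,\qquad 1\le i\le m+2,\tag{3.3}$$

with independent standard Gaussian vectors $\zeta_i$. Let $\alpha$ be the matrix field with columns $\alpha_i$. For $h\in\mathcal G_m$, set

$$\mathcal R_\alpha(h):=\frac{\sum_i\|\alpha_i\wedge\omega_h\|^2}{\|\omega_h\|^2}=\mathbb E\operatorname{tr}(\alpha\alpha^TM_h).$$

**Proposition 3.2.** *For every realization of $\alpha$ and every $h\in\mathcal G_m$,*

$$\mathcal J(h)\le2\mathcal K(\alpha\alpha^T)+a\,\mathcal R_\alpha(h)+C\delta.\tag{3.4}$$

*Moreover, for every $g\in\mathcal G_m$,*

$$\mathbb E_\alpha\big[\mathcal K(\alpha\alpha^T)+a\,\mathcal R_\alpha(g)\big]\le4\mathcal K(A)+(m+3)\,a\,\mathbb E\operatorname{tr}(AM_g)+C\delta.\tag{3.5}$$

*Proof.* See Appendix B.2. ∎

### 3.2 Minimizing the surrogate

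**Proposition 3.3.** *With $C(d/\delta)^{cm^2\ell}$ samples and operations, one can compute $A\in\Sigma_{m^2\ell}$ such that $\mathcal S_\delta(A)\le\inf\mathcal S_\delta+3\delta$ with probability at least $0.99$.*

*Proof.* See Appendix B.3. ∎

It remains to minimize $\mathcal R_\alpha$ up to a constant factor. This problem is still non-convex and high-dimensional, but its data are a bounded number of polynomial vector fields.

## 4. Reduction to a small feature space

Let $\alpha_1,\dots,\alpha_n$ be $1$-forms with coefficients in $\mathcal P_D$, where $n,D\ge1$. Fix an integer $T\ge\max\{D+1,\,m(\ell+1)\}$.

For a polynomial $1$-form $\xi$, a point $x$ and $j\ge1$, define

$$\mathsf T_x^j\xi:=\text{the homogeneous part of degree }j\text{ of the polynomial }t\mapsto\langle\xi(x+t),t\rangle.$$

For $j=1$ this is the linear feature $\langle\xi(x),\cdot\rangle$. For $\xi=\mathrm dh$ it is $j$ times the term of order $j$ in the Taylor expansion of $h$ at $x$.

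A *weighted polynomial* is a polynomial together with a positive integer, its weight, that is at least its degree. Weights add under multiplication.

**Algorithm 1** (construction of the feature space). Start with an empty list $\mathcal H$ and $N=m+n$. For $j=\ell+1,\ell,\dots,1$, perform the following round.

1. For $1\le i\le N$, draw independently $x_i\sim\mu$, standard Gaussian vectors $e_{i,1},\dots,e_{i,T}\in\mathbb R^d$, and a standard Gaussian vector $(\zeta_i^0,\zeta_i)\in\mathbb R^{1+d}$. Set $\psi_i(x):=\zeta_i^0+d^{-1/2}\langle\zeta_i,x\rangle$.
2. Let $\mathcal B_i$ be the list of all the $1$-forms $\alpha_l$, $\mathrm d\alpha_l[\,\cdot\,,e_{i,q}]$ and $\mathrm dh$, for $l\le n$, $q\le T$ and $h\in\mathcal H$.
3. For every $i$, append to $\mathcal H$ the polynomials $\mathsf T^j_{x_i}\xi$, $\xi\in\mathcal B_i$, with weight $j$, and the polynomial $\psi_i$ with weight $1$.
4. Replace $N$ by $3T^2N^2$.

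Return the span $W$ of the products of elements of $\mathcal H$ of total weight at most $\ell+1$, including the empty product.

To state the result, we describe the conditions that can be imposed on the features. An *expression* in a list $z$ of weighted polynomials is a formal linear combination of wedge products of the symbols $\alpha_i,\mathrm d\alpha_i,z_i,\mathrm dz_i$. All its terms must have the same form degree and total weight at most $T$. The symbols $\alpha_i,\mathrm d\alpha_i$ have weight $D+1$, and $\mathrm dz_i$ has the weight of $z_i$. Formal means that the symbols satisfy no relation other than graded commutativity. Evaluating an expression $\Theta$ gives a form $\Theta(z)$ of degree at most $T$ with coefficients in $\mathcal P_T$. The components of a feature map are given weight $\ell+1$.

**Theorem 4.1.** *The space $W\subset\mathcal P_{\ell+1}$ has dimension at most $(3T^2(m+n))^{(\ell+1)2^{\ell+1}}$. Fix $g\in\mathcal P_{\ell+1}^m$, a finite family of expressions in $g$, and $\eta>0$. With probability at least $0.99$, there exists $\tilde g\in W^m$ such that*

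$$\|\Theta(\tilde g)\|\le\gamma\big(\|\Theta(g)\|+\eta\big)\ \text{ for every }\Theta\text{ in the family},\qquad\|\omega_g\|\le\gamma\|\omega_{\tilde g}\|.$$

*Here $\gamma=C\Lambda_T^C$, and $C$ depends only on $m,n,\ell,T$.*

*Proof.* See Appendix C. ∎

The algorithm uses neither $g$ nor the expressions, and $\gamma$ does not depend on their coefficients.

The proof eliminates the unknown polynomials in decreasing order of degree. If some expression is sensitive to one of them, a Taylor expansion of that expression determines it from computed polynomials and unknowns of lower degree. If no expression is sensitive to it, it can be replaced by a random affine function. A single norm covers these two cases and all intermediate ones, which is why no condition number appears.

## 5. Learning procedures

### 5.1 The case of gradient samples

**Algorithm 2.** For each $\delta\in\{1,\frac12,\frac14,\dots\}\cap[\varepsilon,1]$:

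1. Compute $A$ as in Proposition 3.3 and draw $\alpha$ as in (3.3).
2. Run Algorithm 1 with $n=m+2$, $D=m^2\ell$ and $T=D+1+m(\ell+1)$.
3. Compute $g_\delta\in W^m\cap\mathcal G_m$ that minimizes $\mathcal R_\alpha$ over this set to within $\delta/a$.

Return the $g_\delta$ with the smallest empirical value of $\mathcal J$ on $C\varepsilon^{-3}$ fresh samples.

The set in step 3 is almost surely nonempty, since $W$ contains at least $m$ independent random affine functions.

*Proof of Theorem 1.1.* Step 3 minimizes a rational function of bounded degree in $m\dim W\le C$ variables. Building $W$ and the coefficients of this function takes $Cd^{cm^2\ell}$ operations. With Proposition 3.3, this gives the stated cost.

Let $\delta$ be the smallest value tried for which some $g\in\mathcal G_m$ has $\mathcal J(g)\le\delta^{1/\beta}$, and fix such a $g$. The value $1$ qualifies, so $\delta$ exists, and $\delta\le2\max\{\varepsilon,\inf\mathcal J^\beta\}$. By Propositions 3.1 and 3.3, inequality (3.5) and Markov's inequality, with probability at least $0.98$,

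$$\mathcal K(\alpha\alpha^T)+a\,\mathcal R_\alpha(g)\le C\delta.$$

Condition on $\alpha$ and apply Theorem 4.1 to the expressions $\alpha_i\wedge\mathrm dg_1\wedge\dots\wedge\mathrm dg_m$, with $\eta=\|\omega_g\|\sqrt{\delta/a}$. With probability at least $0.99$, we obtain $\tilde g\in W^m$ with $\omega_{\tilde g}\ne0$ and $a\,\mathcal R_\alpha(\tilde g)\le\gamma\delta$. Hence $a\,\mathcal R_\alpha(g_\delta)\le\gamma\delta$, and (3.4) gives $\mathcal J(g_\delta)\le\gamma\delta$. By Hoeffding's inequality, the final selection loses at most $\varepsilon$ with probability at least $0.99$. ∎

**Remark 5.1.** The proof works for any measurable vector field with $|v|\le1$. For unbounded gradients one can take $v=\nabla u/\max\{R,|\nabla u|\}$, which gives

$$\mathcal J(\hat g)\le\gamma R^2\big((R^{-2}\inf\mathcal J)^\beta+\varepsilon\big)+\mathbb E\big[|\nabla u|^2\mathbf 1_{|\nabla u|>R}\big].$$

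### 5.2 The case of a polynomial profile

*Proof of Theorem 1.2.* Let $P$ be the orthogonal projector onto $\mathcal P_{k(\ell+1)}$. Estimate the coefficients of $Pu$ in an orthonormal basis by empirical means, and call the resulting polynomial $h$. Each basis element $\varphi$ has $\mathbb E[u^2\varphi^2]\le C$ by Proposition 2.1. The stated number of samples therefore gives $\|h-Pu\|\le\varepsilon$ with probability at least $0.99$.

Run Algorithm 1 with the single form $\alpha_1=\mathrm dh$, with $D=k(\ell+1)-1$ and $T=\max\{k,m\}(\ell+1)$. Let $(\hat f,\hat g)$ minimize $\|h-f\circ g\|^2$ over $\mathcal P_k(\mathbb R^m)\times W^m$ to within $\varepsilon^2$. This is a polynomial problem of bounded size, whose coefficients are computed in $Cd^{ck\ell}$ operations.

Let $e^*$ be the infimum in the statement, and fix $f,g$ with $\|u-f\circ g\|\le e^*+\varepsilon$. Since $f\circ g\in\mathcal P_{k(\ell+1)}$, both $\|h-f\circ g\|$ and $\|u-h\|$ are at most $e^*+2\varepsilon$. Apply Theorem 4.1 with $\eta=\varepsilon$ to the expression $\alpha_1-\sum_i\partial_if(g)\,\mathrm dg_i$. By the second inequality in (2.1), with probability at least $0.99$ there is $\tilde g\in W^m$ such that

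$$\|\nabla(h-f\circ\tilde g)\|\le\gamma\big(\|\nabla(h-f\circ g)\|+\varepsilon\big)\le\gamma(e^*+\varepsilon).$$

After adding a constant to $f$, the first inequality in (2.1) gives $\|h-f\circ\tilde g\|\le\gamma(e^*+\varepsilon)$. The same bound then holds for $(\hat f,\hat g)$, and the triangle inequality concludes. ∎

The proof changes $f$ only by an additive constant. The result therefore also holds when the profile is prescribed up to a constant, for instance as a sum of squares or a sum of products. Isotropy is not a restriction in Theorem 1.2, whose statement is invariant under affine changes of variables.

## 6. The case of general dictionaries

For $m=1$, the surrogate of [18] applies to any linear space of polynomial features. Algorithm 1, in contrast, uses derivatives and products, which need not stay in a given subspace. The next result shows that some structure of this kind is needed as soon as $m=2$.

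**Proposition 6.1.** *Let $X=(X_0,Y)$ be standard Gaussian in $\mathbb R^{1+n}$ and $u(x_0,y)=x_0$. There is an absolute constant $c_0>0$ such that, given a rational basis of a subspace $V\subset\mathcal P_2$, it is NP-hard to distinguish between*

$$\min_{V^2\cap\mathcal G_2}\mathcal J=0\qquad\text{and}\qquad\inf_{V^2\cap\mathcal G_2}\mathcal J\ge c_0n^{-12}.$$

*Proof.* See Appendix D. ∎

Since $\mathcal J(\hat g)$ can be estimated by sampling, a version of Theorem 1.1 for arbitrary $V$, with any exponent $\beta>0$, would solve an NP-complete problem with polynomially many operations.

## 7. Conclusion and perspectives

For any fixed number of polynomial features, the Poincaré loss can be minimized globally in polynomial time, up to a power. For product measures the suboptimality bound does not depend on the dimension. When the profile is a polynomial of fixed degree, the approximation error can itself be minimized up to the factor $\gamma$.

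These are results on complexity, and we report no numerical experiments. The bound on $\dim W$ is polynomial in $m$ but doubly exponential in $\ell$, and the cost of the last step is exponential in that dimension. Theorem 1.1 concerns $\mathcal J$ only. Turning it into a bound on the approximation error still requires control of Poincaré constants on level sets, as in [5].

Three questions remain. The first is whether the exponent of $d$ in the cost can be made independent of $m$. The second is the best exponent $\beta$; for $m=1$ ours is weaker than that of [18]. The third is whether a much smaller space $W$, built from the same Taylor terms and combined with local optimization, performs well in practice.

## Appendix A. Proof of Proposition 2.2

The Poincaré constant of an isotropic log-concave law on $\mathbb R^d$ is at most $cd$ [8], and Poincaré inequalities tensorize. This gives the first inequality of (2.1) in both cases.

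For the second, let $\rho$ be the density of $X$. By [17, Theorem 5.14], $\rho(y)\ge e^{-cd}\sup\rho$ whenever $|y|\le1/9$. For such $y$ and $t\in[0,1]$, log-concavity gives $\rho((1-t)x+ty)\ge e^{-cdt}\rho(x)$. A change of variables then yields, for $0\le t\le1/(2d)$,

$$\mathbb E\,p((1-t)X+ty)^2\le(1-t)^{-d}e^{cdt}\|p\|^2\le C\|p\|^2.$$

Thus $t\mapsto\mathbb E\,p((1-t)X+ty)$ is a polynomial of degree at most $T$, bounded by $C\|p\|$ on $[0,1/(2d)]$. Extrapolation to $t=1$ gives $|p(y)|\le Cd^T\|p\|$.

Each coefficient of $p$ is a coefficient of its restriction to a coordinate subspace of dimension at most $T$, so it is also bounded by $Cd^T\|p\|$. There are at most $(d+1)^T$ monomials, and each has a gradient of norm at most $C$ by Proposition 2.1 and Hölder's inequality. Hence $\|\nabla p\|\le Cd^{2T}\|p\|$.

For independent coordinates, the case $d=1$ gives $\|\partial_ip\|^2\le C\|p-\mathbb E_ip\|^2$, where $\mathbb E_i$ integrates the $i$-th coordinate. Expand $p$ in products of univariate orthonormal polynomials. Each product involves at most $T$ coordinates, so $\sum_i\|p-\mathbb E_ip\|^2\le T\|p\|^2$. ∎

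## Appendix B. Proofs for Section 3

### B.1 Proof of Proposition 3.1

Write $G=\nabla g$ and $\Pi=\Pi_G$. Let $p\in\mathcal P_{2m\ell}$ be nonnegative with $\mathbb Ep=1$. Hölder's inequality, the bound $|v|\le1$ and Proposition 2.1 give

$$b\,\mathbb E\big[p\,|\Pi^\perp v|^2\big]\le b\,(\mathbb Ep^{1/\beta})^{\beta}\,\mathcal J(g)^{1-\beta}\le Cb\,\delta^{2\ell(m+1)^2}\le C\delta.\tag{B.1}$$

Taking $M=M_g$ in (3.2) and $p=p_g$ in (B.1) proves the second assertion.

For the first, let

$$F(A,M):=\mathcal K(A)+a\,\mathbb E\operatorname{tr}(AM)-b\,\mathbb E[v^TMv].$$

This function is continuous, convex in $A$ and affine in $M$, and $\mathcal M$ is compact and convex. By Sion's minimax theorem, it suffices to show that $\inf_AF(A,M)\le C\delta$ for each $M\in\mathcal M$.

Fix $M$, its associated polynomial $p$, and $\tau>0$. The matrix $S:=G^T(M+\tau I)G$ is almost surely positive definite. Set

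$$\Delta:=\frac{\det S}{\mathbb E\det S},\qquad\lambda:=\frac\delta a,\qquad A:=\lambda\Delta\,GS^{-1}G^T=\frac{\lambda\,G\operatorname{adj}(S)G^T}{\mathbb E\det S}.$$

We check that $A\in\Sigma_{m^2\ell}$. Since $M+\tau I\in\Sigma_{m\ell}$, we have $S=U^TU$ for a matrix $U$ with entries in $\mathcal P_{(m+1)\ell}$. By the Cauchy–Binet formula, $\operatorname{adj}(S)=\sum_Jc_Jc_J^T$, where the entries of $c_J$ are the signed minors of order $m-1$ of $U$ on the rows $J$. The fields $Gc_J$ have degree at most $\ell+(m-1)(m+1)\ell=m^2\ell$, as required.

Next, $\operatorname{tr}(A(M+\tau I))=\lambda m\Delta$, so $a\,\mathbb E\operatorname{tr}(AM)\le m\delta$.

To bound $\mathcal K(A)$, write $\Pi v=Gw$. In (3.1) take $B=(\lambda\Delta)^{1/2}GS^{-1/2}$ and $z=(\lambda\Delta)^{-1/2}S^{1/2}w$. Since $0\preceq M\preceq pI$, we obtain

$$v^T(I+A)^{-1}v\le|\Pi^\perp v|^2+\frac{(\Pi v)^T(M+\tau I)\Pi v}{\lambda\Delta}\le|\Pi^\perp v|^2+\frac{2v^TMv+2p|\Pi^\perp v|^2+\tau}{\lambda\Delta}.$$

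The polynomial $\Delta$ has degree at most $j=2m(m+1)\ell$, so $\mathbb P(\Delta\le\delta^j)\le C\delta$. On this event we use $v^T(I+A)^{-1}v\le1$. Off it, $2/(\lambda\Delta)\le b$. Therefore

$$\mathcal K(A)\le C\delta+\mathcal J(g)+b\,\mathbb E[v^TMv]+b\,\mathbb E\big[p|\Pi^\perp v|^2\big]+b\tau/2.$$

With (B.1), this gives $F(A,M)\le C\delta+b\tau/2$, and $\tau$ is arbitrary. ∎

### B.2 Proof of Proposition 3.2

For any positive semi-definite polynomial field $A'$ and any $h\in\mathcal G_m$, Proposition 2.1 and Markov's inequality give

$$\mathbb P\big(\operatorname{tr}(A'\Pi^\perp_{\nabla h})>1\big)\le\mathbb P(p_h\le1/a)+\mathbb P\big(\operatorname{tr}(A'M_h)>1/a\big)\le C\delta+a\,\mathbb E\operatorname{tr}(A'M_h).\tag{B.2}$$

For every $z$, we have $|\Pi^\perp_{\nabla h}v|\le|v-\alpha z|+|\Pi^\perp_{\nabla h}\alpha|\,|z|$. The Cauchy–Schwarz inequality and (3.1) yield

$$|\Pi^\perp_{\nabla h}v|^2\le\big(1+\operatorname{tr}(\alpha\alpha^T\Pi^\perp_{\nabla h})\big)\,v^T(I+\alpha\alpha^T)^{-1}v.$$

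The left-hand side is also at most $1$. Thus (B.2) with $A'=\alpha\alpha^T$ proves (3.4).

For (3.5), note first that $\mathbb E_\alpha\mathcal R_\alpha(g)=(m+2)\,\mathbb E\operatorname{tr}(AM_g)$. Now fix a point $x$ where $\nabla g$ has rank $m$ and $\operatorname{tr}(A\Pi^\perp_{\nabla g})\le1$. Let $P$ project onto $m$ leading eigenvectors of $A=A(x)$, so that $\operatorname{tr}(AP^\perp)\le1$. By (3.1), we can write

$$v=A^{1/2}w+v_0,\qquad|w|^2+|v_0|^2=\kappa:=v^T(I+A)^{-1}v.$$

The matrix $\alpha(x)$ has the law of $A^{1/2}\Gamma$, where $\Gamma$ is a standard Gaussian $d\times(m+2)$ matrix. Put $z:=(P\Gamma)^+w$, so that $P\Gamma z=Pw$. The inverse of an $m\times m$ Wishart matrix with $m+2$ degrees of freedom has mean $I_m$, hence $\mathbb E|z|^2=|Pw|^2\le\kappa$. Moreover,

$$v-A^{1/2}\Gamma z=(v_0+A^{1/2}P^\perp w)-A^{1/2}P^\perp\Gamma z.$$

The term in parentheses has squared norm at most $2\kappa$. The matrix $P^\perp\Gamma$ is centered and independent of $z$, so $\mathbb E|v-A^{1/2}\Gamma z|^2\le3\kappa$. By (3.1), $\mathbb E_\alpha[v^T(I+\alpha\alpha^T)^{-1}v]\le4\kappa$ at $x$. At the remaining points we bound the integrand by $1$ and use (B.2) with $A'=A$ and $h=g$. This proves (3.5). ∎

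### B.3 Proof of Proposition 3.3

Let $K=\dim\mathcal P^d_{m^2\ell}$. Define $\widehat{\mathcal S}$ by replacing the two expectations involving $v$ in (3.2) with means over $N_0$ samples.

For each $t$, the condition $v^T(I+A(x))^{-1}v>t$ is equivalent to

$$v^T\operatorname{adj}(I+A(x))\,v>t\det(I+A(x)).$$

This is one polynomial inequality of degree at most $d$ in the $K^2$ entries of the Gram matrix of $A$. These conditions define a class of sets of Vapnik–Chervonenkis dimension at most $cK^2\log(2d)$, by the sign-pattern bound used in [13]. Integrating over $t\in[0,1]$, the expected uniform error on $\mathcal K$ is at most $cK\sqrt{\log(2d)/N_0}$.

For $M=\Psi Q\Psi^T\in\mathcal M$, we have $|Q|\le d$ and $\mathbb E[v^TMv]=\langle Q,H\rangle$, where $H=\mathbb E[\Psi^Tvv^T\Psi]$. The empirical version of $H$ has mean squared error at most $\mathbb E|\Psi|^4/N_0\le CK^2/N_0$. Consequently $N_0=C(bdK/\delta)^2$ samples ensure $\sup|\widehat{\mathcal S}-\mathcal S_\delta|\le\delta$ with probability at least $0.99$.

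We have $\widehat{\mathcal S}(0)\le1$, and the choice $M=I$ gives $\widehat{\mathcal S}(A)\ge a\,\mathbb E\operatorname{tr}A-b$. The minimization can thus be restricted to Gram matrices of trace at most $(1+b)/a$. The inner maximum is a semi-definite program in $(Q,Q')$ with $\operatorname{tr}(Q+Q')=d$, and taking $Q=Q'$ to be the appropriate multiple of the identity gives a strictly feasible point. The ellipsoid method [14], applied to the inner and outer problems, minimizes $\widehat{\mathcal S}$ to within $\delta$ in a number of operations polynomial in $K$, $N_0$ and $b$. ∎

## Appendix C. Proof of Theorem 4.1

Below, "with high probability" means with probability at least $1-\rho_0$, conditionally on the draws already used. There are at most $C$ such events, and we fix $\rho_0$ so that their failure probabilities sum to at most $0.01$. All choices are subject to semialgebraic conditions on the draws, so they can be made measurably.

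We maintain the following property at the start of round $j$.

> There is a list $\mathcal Z$ of weighted polynomials, of weights at most $j$, with $n+|\mathcal H|+|\mathcal Z|\le N$. There is also a map $g^{(j)}$ whose components are polynomials of weight at most $\ell+1$ in the elements of $\mathcal H\cup\mathcal Z$.

The list $\mathcal Z$ is not known to the algorithm. Initially $g^{(\ell+1)}=g$ and $\mathcal Z=(g_1,\dots,g_m)$. We will construct $g^{(j-1)}$ so that

$$\|\Theta(g^{(j-1)})\|\le\gamma\big(\|\Theta(g^{(j)})\|+\eta\big),\qquad\|\omega_{g^{(j)}}\|\le\gamma\|\omega_{g^{(j-1)}}\|.\tag{C.1}$$

After round $1$ the list $\mathcal Z$ is empty, so $\tilde g:=g^{(0)}$ belongs to $W^m$ and has the required properties. The quantity $3T^2N$ is squared at each round, and $\dim W\le(1+|\mathcal H|)^{\ell+1}$. With the count at the end of Step 3, whose part concerning $\mathcal H$ is deterministic, this gives the dimension bound.

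Fix $j$, and let $y=(y_1,\dots,y_s)$ be the elements of $\mathcal Z$ of weight exactly $j$. If $s=0$, keep $g^{(j)}$. Otherwise, rescale them so that $\|\mathrm dy_l\|\le1$.

From now on, expressions are taken in the list $\mathcal H\cup\mathcal Z$. For $y'\in\mathcal P_j^s$, we write $E(y')$ for the evaluation of an expression $E$ with $y$ replaced by $y'$ and everything else unchanged. Substituting the formula for $g^{(j)}$ turns each $\Theta$ into such an expression $\Theta^*$, and turns $\omega_{g^{(j)}}$ into an expression $\Omega$.

**Step 1: a norm that measures sensitivity.** For $r\in\mathbb R^s$, define two operations on expressions. Let $\partial_r$ be the derivation that sends the symbol $y_l$ to $r_l$ and all other symbols to $0$. Let $\iota_r$ be the antiderivation that sends the symbol $\mathrm dy_l$ to $r_l$ and all other symbols to $0$. The formal exterior derivative preserves weights, and a check on the symbols gives Cartan's formula

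$$\partial_r=\mathrm d\,\iota_r+\iota_r\,\mathrm d.\tag{C.2}$$

Let $|E|_1$ be the sum of the absolute values of the coefficients of $E$. Choose $\eta_0\in(0,1]$ such that $\eta_0|\Theta^*|_1\le\eta$ for all $\Theta$ in the family. Define

$$[E]:=\|E(y)\|+\eta_0|E|_1,\qquad\nu(r):=\max\{\|(\iota_rE)(y)\|:[E]\le1\}.$$

The maximum is attained, since the expressions of each form degree form a finite-dimensional space on which $[\,\cdot\,]$ is a norm. Taking $E=\frac12\mathrm dy_l$ shows that $\nu(r)\ge\frac12\max_l|r_l|$, so $\nu$ is a norm.

If $\nu(r)=1$, then $\|(\iota_rE)(y)\|\le[E]$ and $|\iota_rE|_1\le2T|E|_1$. Also, (2.3) and $|\mathrm dE|_1\le T|E|_1$ give $[\mathrm dE]\le\gamma[E]$. With (C.2), we obtain

$$[\iota_rE]\le C[E]\quad\text{and}\quad[\partial_rE]\le\gamma[E]\qquad\text{whenever }\nu(r)=1.\tag{C.3}$$

**Step 2: a well-conditioned triangular system.** We define vectors $r_i\in\mathbb R^s$ and linear forms $\lambda_i$ on $\mathbb R^s$ successively, for $i=1,\dots,s$. Choose $r_i$ in the common kernel of $\lambda_1,\dots,\lambda_{i-1}$ with $\nu(r_i)=1$. Choose an expression $E_i$, of form degree $q_i\ge1$, with $[E_i]\le1$ and $\|(\iota_{r_i}E_i)(y)\|=1$. Then use the $i$-th draw of the round to set

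$$\lambda_i(r):=(\iota_rE_i)(y)\big|_{x_i}[e_{i,1},\dots,e_{i,q_i-1}].$$

The expression $E_i$ and the vectors $r_1,\dots,r_i$ are independent of this draw. By (2.4), for $l\le i$, the conditional second moment of $\lambda_i(r_l)$ equals $(q_i-1)!\,\|(\iota_{r_l}E_i)(y)\|^2$. It is at most $T!$, and it is at least $1$ when $l=i$. Moreover, $\lambda_i(r_i)$ is a polynomial of bounded degree in the log-concave vector $(x_i,e_{i,1},\dots,e_{i,T})$. By Markov's inequality and Proposition 2.1, with high probability,

$$|\lambda_i(r_l)|\le C\quad(l\le i),\qquad|\lambda_i(r_i)|\ge1/C.$$

The matrix $L:=(\lambda_i(r_l))_{i,l}$ is lower triangular and has size $s\le C$. Hence $r_1,\dots,r_s$ is a basis of $\mathbb R^s$, and $|L^{-1}|\le C$.

**Step 3: solving for $y$.** Define the $1$-form and the polynomial

$$\theta_i:=E_i(y)[\,\cdot\,,e_{i,1},\dots,e_{i,q_i-1}],\qquad w_i:=\mathsf T^j_{x_i}\theta_i.$$

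By (2.4), the conditional mean of $\|\theta_i\|^2$ is at most $T!$. The constant tensor $\nabla^jw_i$ is $j$ times the symmetrization of $\nabla^{j-1}\theta_i(x_i)$, and $x_i$ is independent of $\theta_i$. The second inequality in (2.1) and Markov's inequality thus give $|\nabla^jw_i|\le\gamma$ with high probability.

Add to $w_i$ an element of $\mathcal P_{j-1}$ so that all its derivatives of order less than $j$ have mean zero, and call the result $w_i'$. Applying the first inequality in (2.1) $j$ times gives $\|w_i'\|\le\gamma$.

We now compute $w_i$ in another way. Expanding the wedge products along their first argument gives

$$\theta_i=\sum_{l=1}^sc_l\,\mathrm dy_l+\sum_\xi c_\xi\,\xi,$$

where $\xi$ runs over $\mathcal B_i$ and over the differentials of the elements of $\mathcal Z$ of weight less than $j$. The coefficients are polynomials, and $\sum_lt_lc_l(x_i)=\lambda_i(t)$ for all $t\in\mathbb R^s$.

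For a polynomial $p$, let $p_{x,q}$ be the homogeneous part of degree $q$ of $p(x+\cdot)$. Since $\langle\xi(x+t),t\rangle$ has no constant term,

$$\mathsf T^j_x(p\,\xi)=p(x)\,\mathsf T^j_x\xi+\sum_{q=1}^{j-1}p_{x,j-q}\;\mathsf T^q_x\xi.\tag{C.4}$$

Furthermore, $\mathsf T_x^j\mathrm dy_l\equiv jy_l$ modulo $\mathcal P_{j-1}$, and $\mathsf T_x^j\mathrm dz=0$ for $z\in\mathcal P_{j-1}$. It follows that

$$w_i'\equiv j\,\lambda_i(y)+K_i\pmod{\mathcal P_{j-1}}.\tag{C.5}$$

Here $K_i$ is a linear combination of the polynomials $\mathsf T^j_{x_i}\xi$, $\xi\in\mathcal B_i$, which the algorithm appends to $\mathcal H$, and of the products appearing in (C.4).

Set

$$\phi:=j^{-1}L^{-1}w'\in\mathcal P_j^s,\qquad F:=y-\sum_lr_l\phi_l.$$

Then $\|\phi_l\|\le\gamma$. By (C.5), $\lambda_i(F)\equiv-K_i/j$ for all $i$. Since the $\lambda_i$ are linearly independent, each component of $F$ is a linear combination of the $K_i$ plus a remainder in $\mathcal P_{j-1}$.

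We update $\mathcal Z$ as follows. Remove $y$. Append the factors in (C.4), with weights $j-q$ and $q$, and append the $s$ remainders, with weight $j-1$. When $j=1$ there are no such factors and the remainders are constants, so nothing is appended. Define

$$\tilde y:=F+\sum_{l=1}^sr_l\psi_l,$$

and let $g^{(j-1)}$ be obtained from $g^{(j)}$ by substituting $\tilde y$ for $y$. Each component of $\tilde y$ is a polynomial of weight at most $j$ in the new lists, so $g^{(j-1)}$ has the required form.

Each index $i\le N$ involves at most $(T+1)N$ one-forms, and each one-form contributes at most $2j-1$ new polynomials to the two lists. Each index also contributes one affine function and at most one remainder. Since $j\le T$ and $T\ge2$, the new value of $n+|\mathcal H|+|\mathcal Z|$ is at most

$$3N+(2T-1)(T+1)N^2\le3T^2N^2.$$

**Step 4: the expressions remain small.** For $\mathbf a\in\mathbb N^s$ and $J=\{l_1<\dots<l_q\}\subset\{1,\dots,s\}$, write

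$$E_{\mathbf a,J}:=\frac1{\mathbf a!}\,\iota_{r_{l_q}}\cdots\iota_{r_{l_1}}\partial_{r_1}^{a_1}\cdots\partial_{r_s}^{a_s}E.$$

At most $C$ of these are nonzero. For $y',\chi\in\mathcal P_j^s$, Taylor's formula reads

$$E\Big(y'+\sum_lr_l\chi_l\Big)=\sum_{\mathbf a,J}\chi^{\mathbf a}\,\mathrm d\chi_J\wedge E_{\mathbf a,J}(y'),\qquad\mathrm d\chi_J:=\mathrm d\chi_{l_1}\wedge\dots\wedge\mathrm d\chi_{l_q}.\tag{C.6}$$

By isotropy, $\|\psi_l\|^2$ has mean $2$, so $\|\psi_l\|\le C$ with high probability. Apply (C.6) with $y'=y$ and $\chi=\psi-\phi$. By (C.3), $\|E_{\mathbf a,J}(y)\|\le\gamma[E]$, and (2.3) then gives $\|E(\tilde y)\|\le\gamma[E]$ for every expression $E$. With $E=\Theta^*$, this is the first inequality of (C.1).

**Step 5: the Jacobian remains large.** Put $Q_{\mathbf a,J}:=\Omega_{\mathbf a,J}(F)$. These forms have degree $m-|J|$ and do not depend on the functions $\psi_l$ of the current round. Formula (C.6) with $y'=F$ and $\chi=\phi$ gives

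$$\|\Omega(y)\|\le\gamma\max_{\mathbf a,J}\|Q_{\mathbf a,J}\|.\tag{C.7}$$

With $\chi=\psi$, it gives

$$\Omega(\tilde y)=\sum_{\mathbf a}\psi^{\mathbf a}Q_{\mathbf a},\qquad Q_{\mathbf a}:=\sum_J\mathrm d\psi_J\wedge Q_{\mathbf a,J}.$$

Let $\|\cdot\|_*$ be the $L^2$ norm for the joint law of $X$ and the $(\zeta_l^0,\zeta_l)$, which is log-concave. The terms of $Q_{\mathbf a}$ are orthogonal, by symmetry under the sign changes $\zeta_l\mapsto-\zeta_l$. We have $\mathrm d\psi_l=\zeta_l/\sqrt d$, and $(d-q)/d\ge1/m$ for $q\le m-1$. Thus (2.4) yields

$$\|Q_{\mathbf a}\|_*^2\ge m^{-m}\sum_J\|Q_{\mathbf a,J}\|^2.\tag{C.8}$$

Write $\psi_l=\zeta_l^0+\sigma_l$, where $\|\sigma_l\|_*=1$, and expand $\Omega(\tilde y)=\sum_{\mathbf a}(\zeta^0)^{\mathbf a}Q'_{\mathbf a}$ with coefficients that do not involve $\zeta^0$. All norms are equivalent on polynomials of degree at most $T$ in $s$ variables, so $\|Q'_{\mathbf a}\|_*\le C\|\Omega(\tilde y)\|_*$. Conversely,

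$$Q_{\mathbf a}=\sum_{\mathbf a'\ge\mathbf a}\binom{\mathbf a'}{\mathbf a}(-\sigma)^{\mathbf a'-\mathbf a}Q'_{\mathbf a'}.$$

The product inequality in (2.3) holds for any log-concave law, so $\|Q_{\mathbf a}\|_*\le C\|\Omega(\tilde y)\|_*$. Together with (C.7) and (C.8), this gives $\|\Omega(y)\|\le\gamma\|\Omega(\tilde y)\|_*$.

Finally, $\|\Omega(\tilde y)\|^2$ is a nonnegative polynomial of bounded degree in the Gaussian variables $(\zeta_l^0,\zeta_l)$, with mean $\|\Omega(\tilde y)\|_*^2$. By Proposition 2.1, $\|\Omega(\tilde y)\|_*\le C\|\Omega(\tilde y)\|$ with high probability. This is the second inequality of (C.1). ∎

## Appendix D. Proof of Proposition 6.1

We reduce from positive one-in-three satisfiability, which is NP-complete [20]. Take an instance on $n-1$ variables, and let $(e_i)$ now denote the canonical basis of $\mathbb R^n$. To each clause $\{i,j,l\}$ associate $w=e_i+e_j+e_l+e_n$. The instance is satisfiable if and only if some $\sigma\in\{\pm1\}^n$ is orthogonal to all these vectors.

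Let $\mathcal Q$ be the space of symmetric matrices that have a constant diagonal and annihilate every $w$. Define

$$V:=\big\{\langle z,y\rangle+\tfrac12y^TQy+x_0\operatorname{tr}Q:\ z\in\mathbb R^n,\ Q\in\mathcal Q\big\}.$$

If $\sigma$ exists, take $g_1=\langle\sigma,y\rangle$ and $g_2=\frac12g_1^2+nx_0$. Then $g\in V^2\cap\mathcal G_2$ and $\mathcal J(g)=0$.

Conversely, let $g\in V^2\cap\mathcal G_2$, with parameters $(z_i,Q_i)$. An invertible linear change of features does not affect $\mathcal J$. By simultaneous diagonalization, we may therefore assume

$$|z_i|^2+|Q_i|^2=1,\qquad\langle z_1,z_2\rangle=\langle Q_1,Q_2\rangle=0.$$

Then $\|\nabla g_i\|^2\le1+n$, so $\|\omega_g\|\le Cn$. The form $\theta:=(z_1+Q_1y)\wedge(z_2+Q_2y)$ satisfies $|\theta|=|\mathrm du\wedge\omega_g|$. By (2.2), the Cauchy–Schwarz inequality and Proposition 2.1, $\|\theta\|\le Cn\mathcal J(g)^{1/4}$.

Each homogeneous part of $\theta$ has norm at most $Cn\|\theta\|$. Indeed, the odd and even parts are orthogonal, and a quadratic form $p$ satisfies $(\mathbb Ep(Y))^2\le\frac n2\operatorname{Var}p(Y)$. Also, Wick's formula gives

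$$\|Q_1y\wedge Q_2y\|^2=|Q_1|^2|Q_2|^2+|Q_1Q_2|^2-\operatorname{tr}\big((Q_1Q_2)^2\big)\ge|Q_1|^2|Q_2|^2.$$

With $\tau:=Cn^2\mathcal J(g)^{1/4}$, we conclude that

$$|z_1||z_2|\le\tau,\qquad|Q_1||Q_2|\le\tau,\qquad\|z_1\wedge Q_2y-z_2\wedge Q_1y\|\le\tau.$$

Suppose that $\tau<1/(320n)$, and order the features so that $|z_2|\le|z_1|$. We obtain successively $|z_2|\le\sqrt\tau$, $|Q_2|\ge\frac12$, $|Q_1|\le2\tau$, $|z_1|\ge\frac12$ and $|z_2|\le2\tau$. Hence

$$|z_1|\,|\Pi^\perp_{z_1}Q_2|=\|z_1\wedge Q_2y\|\le\tau+4\tau^2\le2\tau.$$

Put $z=z_1/|z_1|$ and $\lambda=z^TQ_2z$. Since $Q_2$ is symmetric, $|Q_2-\lambda zz^T|\le8\tau$, and so $|\lambda|\ge\frac14$. Thus $zz^T$ is within $32\tau$ of $\mathcal Q$. This implies $|z_{(i)}^2-1/n|\le64\tau$ for each coordinate $z_{(i)}$ of $z$, and $|\langle z,w\rangle|\le64\tau$ for each clause.

The sign vector $\sigma$ of $z$ then satisfies $|\langle\sigma,w\rangle|\le64\sqrt n\,\tau+256n\tau<1$. These inner products are integers, so they vanish and the instance is satisfiable. An unsatisfiable instance therefore has $\tau\ge1/(320n)$ for every $g$, which gives $\mathcal J(g)\ge c_0n^{-12}$. ∎

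## References

1. A. Argyriou, T. Evgeniou, M. Pontil. Convex multi-task feature learning. *Mach. Learn.* 73, 2008.
2. M. Bafna, J.-T. Hsieh, P. K. Kothari, J. Xu. Polynomial-time power-sum decomposition of polynomials. arXiv:2208.00122.
3. S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.
4. A. Bhattacharyya. Polynomial decompositions in polynomial time. *ESA*, 2014.
5. D. Bigoni, Y. Marzouk, C. Prieur, O. Zahm. Nonlinear dimension reduction for surrogate modeling using gradient information. *Inf. Inference* 11, 2022.
6. A. Bik, J. Draisma, R. H. Eggermont. Polynomials and tensors of bounded strength. *Commun. Contemp. Math.* 21, 2019.
7. A. Bik, J. Draisma, A. Lampert, T. Ziegler. Strength and partition rank under limits and field extensions. arXiv:2502.10007.
8. S. G. Bobkov. Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.* 27, 1999.
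9. A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8, 2001.
10. P. G. Constantine, E. Dow, Q. Wang. Active subspace methods in theory and practice. *SIAM J. Sci. Comput.* 36, 2014.
11. H. Fu, Z. Wang, E. Nichani, J. D. Lee. Learning hierarchical polynomials of multiple nonlinear features with three-layer networks. Preprint, 2024.
12. A. Garg, N. Kayal, C. Saha. Learning sums of powers of low-degree polynomials in the non-degenerate case. *FOCS*, 2020.
13. P. W. Goldberg, M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Mach. Learn.* 18, 1995.
14. M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
15. N. Halko, P.-G. Martinsson, J. A. Tropp. Finding structure with randomness. *SIAM Rev.* 53, 2011.
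16. D. M. Kane. A structure theorem for poorly anticoncentrated polynomials of Gaussians and applications to the study of polynomial threshold functions. *Ann. Probab.* 45, 2017.
17. L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30, 2007.
18. A. Nouy, A. Pasco. Surrogate to Poincaré inequalities on manifolds for dimension reduction in nonlinear feature spaces. arXiv:2505.01807.
19. A. Pasco, A. Nouy. Gradient-based collective and structured nonlinear dimension reduction with quadratic surrogates. arXiv:2602.01143.
20. T. J. Schaefer. The complexity of satisfiability problems. *STOC*, 1978.
21. Z. Song, D. P. Woodruff, P. Zhong. Relative error tensor low rank approximation. *SODA*, 2019.
22. H. Tabanelli, Y. Dandi, L. Pesce, F. Krzakala. Deep learning of compositional targets with hierarchical spectral methods. arXiv:2602.10867.
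23. O. Zahm, P. G. Constantine, C. Prieur, Y. Marzouk. Gradient-based dimension reduction of multivariate vector-valued functions. *SIAM J. Sci. Comput.* 42, 2020.
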